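\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\so}{\operatorname{so}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\id}{\operatorname{id}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\LARGE \bf
Periodicity of normal extremal controls \\ in rank 3 step 2 strictly convex \\ sub-Finsler problems: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Yu.~Sachkov proved that normal extremal controls are constant or periodic in control-linear left-invariant time-optimal problems on step~2 Carnot groups with 3 generators, if the control set is compact, strictly convex, and has the origin as an interior point.

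We give a short proof of his theorem on the vertical subsystem of the maximum principle, from which this follows. A convexity inequality makes a polar angle monotone, and then the chain rule yields uniqueness and periodicity together. The proof works for any number of generators when the Poisson matrix has rank~2.

The original statement also asserts that the solutions are $C^2$. We show by an example that this clause is false in general. The solutions are always $C^1$, and they are $C^2$ if the support function of the control set is $C^2$ away from the origin.
\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this note is the main theorem of Yu.~Sachkov's paper \cite[Th.~2]{S1}. It concerns time-optimal problems on step 2 Carnot groups with 3 generators, whose control set is a compact strictly convex neighbourhood of the origin. The theorem says that, in the normal case, solutions of the vertical subsystem of the maximum principle are determined by their initial values, and that each of them is either a point or a regular periodic plane curve. The right-hand side of this subsystem is only continuous, so the usual uniqueness theorem does not apply.

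The proof in \cite{S1}, and the later one in \cite{S2}, show that a level curve of the Hamiltonian is a $C^1$ circle, transfer the equation to this circle, and integrate it there. We work with the solutions themselves and need neither the smoothness nor the topology of the level curve. By convexity, every nonconstant solution turns about a suitable point with angular velocity bounded away from zero. Comparing two solutions at equal angles gives uniqueness. The same comparison of a solution with itself, one turn later, gives periodicity.

One clause of \cite[Th.~2]{S1} has to be corrected: the solutions are said there to be $C^2$, which fails already for $\ell^p$ balls with $p>2$ (Example~\ref{ex:C2}). The later paper \cite{S2} asserts only $C^1$. We prove all the other assertions under the original hypotheses, and the $C^2$ clause when the support function of the control set is $C^2$ away from the origin.

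\section{Problem statement}\label{sec:problem}

Let $L = L^{(1)} \oplus L^{(2)}$ be a step 2 Carnot algebra, free or not:
$$
[L^{(1)}, L^{(1)}] = L^{(2)}, \qquad [L, L^{(2)}] = 0.
$$
Fix a basis $X_1, \dots, X_k$ of $L^{(1)}$, viewed as left-invariant vector fields on the corresponding Carnot group $G$. Throughout, $U \subset \R^k$ is compact and strictly convex, and $0 \in \interior U$. Symmetry of $U$ is not assumed. The problem is
\begin{align}
&\dot q = \sum_{i=1}^k u_i X_i, \qquad q \in G, \quad u \in U, \label{p1}\\
&q(0) = \id, \qquad q(t_1) = q_1, \qquad t_1 \to \min. \label{p2}
\end{align}

For $k = 2$ it goes back to H.~Busemann \cite{busemann} and V.~Berestovskii \cite{ber}. In this case the momentum obeys Kepler's law of areas with respect to the origin. Polar angles and areas about the origin were used in further sub-Finsler problems by L.~Lokutsievskiy \cite{lok} and by V.~Berestovskii and I.~Zubareva \cite{BZ}.

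The case $k = 3$ was treated by Yu.~Sachkov in \cite{S1}. In \cite[Th.~4]{S2} he extended the result to two-dimensional coadjoint orbits for every $k$. These two papers are the closest to ours.

Monotonicity of a polar angle is a standard tool for planar Hamiltonian systems; see, e.g., A.~Fonda \cite{fonda} for homogeneous Hamiltonians. Uniqueness for planar systems with a $C^1$ Hamiltonian was studied by C.~Rebelo \cite{rebelo}. No result of the papers cited in this section is used in our proofs.

\section{Pontryagin maximum principle}\label{sec:PMP}

For $\lambda \in T^*G$ put $h_i = \langle \lambda, X_i \rangle$ and $h_{ij} = \langle \lambda, [X_i, X_j] \rangle$. Collect these into the vector $h = (h_1, \dots, h_k)$ and the Poisson matrix $M = (h_{ij}) \in \so(k)$. Let
$$
H(h) = \max_{v \in U} \langle v, h \rangle
$$
be the support function of $U$. The brackets $[X_i, X_j]$ are central, so the maximum principle \cite{notes} for problem \eqref{p1}, \eqref{p2} gives
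$$
\dot h = -Mu, \qquad \dot M = 0, \qquad \langle u, h \rangle = H(h).
$$
Normal extremals are those with $H > 0$, and rescaling $\lambda$ makes $H = 1$.

The function $H$ is convex, and its level sets are compact because $0 \in \interior U$. By strict convexity of $U$, we have $H \in C^1(\R^k \setminus \{0\})$, and for $h \ne 0$ the only maximizer is $u = \nabla H(h)$ \cite[Cor.~23.5.3, Ths.~25.1, 25.5]{rock}. So the normal vertical subsystem is the Cauchy problem
\begin{equation}\label{sys}
\dot h = -M \nabla H(h), \qquad h(0) = h^0 \in H^{-1}(1),
\end{equation}
in $\R^k \setminus \{0\}$, with a constant matrix $M$. As the right-hand side is continuous, every absolutely continuous solution is $C^1$. We will use the tangent inequality for convex functions:
\begin{equation}\label{tangent}
H(x) \ge H(h) + \langle \nabla H(h), x - h \rangle, \qquad x \in \R^k, \quad h \ne 0.
\end{equation}

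\section{Invariant sets and existence of solutions}\label{sec:inv}

Given $M \in \so(k)$ and $h^0 \in H^{-1}(1)$, put
$$
V = \im M = (\ker M)^{\perp}, \qquad \Pi = h^0 + V, \qquad \Gamma = \Pi \cap H^{-1}(1).
$$
We recall Peano's existence and continuation theorem \cite[Ch.~II, Ths.~2.1, 3.1]{hartman}. For a continuous vector field on an open set $\Omega \subset \R^k$, there is a solution through each point, every solution extends to a maximal one, and a maximal solution that stays in a compact subset of $\Omega$ is defined on $\R$.

\begin{lemma}\label{lem:inv}
Problem \eqref{sys} has a solution. Every solution stays in $\Gamma$ and extends to all $t \in \R$.
\end{lemma}
\begin{proof}
Along a solution, $\dot h \in V$ and $\frac{d}{dt} H(h) = -\langle \nabla H, M \nabla H \rangle = 0$. So it stays in the compact set $\Gamma \subset \R^k \setminus \{0\}$, and Peano's theorem applies.
\end{proof}

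From here on, all solutions are defined on $\R$.

\section{Extremals in the case $\rank M = 2$}\label{sec:main}

If $k = 3$, then every $M \ne 0$ has rank 2 and a kernel of the form $\R a$, and the condition $\nabla H(h^0) \in \ker M$ means that $\nabla H(h^0) \parallel a$. Thus the case $k = 3$ of the next theorem is \cite[Th.~2]{S1}, with the smoothness clause corrected.

\begin{theorem}\label{th:main}
Let $H$ be the support function of a compact strictly convex set $U \subset \R^k$ with $0 \in \interior U$. Let $M \in \so(k)$ have rank $2$, and let $H(h^0) = 1$. Then problem \eqref{sys} has exactly one solution $h(t)$, $t \in \R$, and:
\begin{enumerate}
\item for $\nabla H(h^0) \in \ker M$, it is constant;
\item for $\nabla H(h^0) \notin \ker M$, it is periodic, lies in the plane $\Pi$, and has nowhere vanishing velocity.
\end{enumerate}
The solution is $C^1$. It is $C^m$ if $H \in C^m(\R^k \setminus \{0\})$, $m \ge 2$.
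\end{theorem}

\begin{proof}
By Lemma~\ref{lem:inv}, solutions exist and lie in $\Gamma \subset \Pi$.

1. If $\nabla H(h^0) \perp V$, then $H \ge 1$ on $\Pi$ by \eqref{tangent}. So every point of $\Gamma$ minimizes $H|_{\Pi}$. Hence $\nabla H \in V^{\perp} = \ker M$ on $\Gamma$, and every solution is constant.

2. Otherwise $h^0$ does not minimize $H|_{\Pi}$, and we choose $c \in \Pi$ with $H(c) < 1$. For $x \in \Gamma$, convexity gives $H < 1$ on the segment $[c, x)$. Thus
\begin{equation}\label{ray}
\text{a ray from $c$ contains at most one point of $\Gamma$.}
\end{equation}

On the Euclidean plane $V$ the operator $M$ is skew-symmetric and nonzero, so we can identify $V$ with $\mathbb{C}$ in such a way that $M(iz) = \mu z$, $\mu > 0$. For a solution $h$, write $z = h - c = |z| e^{i\theta}$. Since $z \ne 0$, the angle $\theta$ can be chosen in $C^1(\R)$, uniquely up to adding a multiple of $2\pi$. By skew-symmetry of $M$ and \eqref{tangent},
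\begin{equation}\label{angle}
|z|^2 \dot\theta = \langle \dot z, iz \rangle = \mu \langle \nabla H(h), h - c \rangle \ge \mu \bigl(1 - H(c)\bigr) > 0.
\end{equation}
In particular, $\dot h$ never vanishes. As $z$ is bounded, $\dot\theta$ has a positive lower bound, so $\theta$ is an increasing $C^1$ diffeomorphism of $\R$.

Let $g$ be any solution of \eqref{sys}, let $\psi$ be any choice of its angle, and put $\tau = \theta^{-1} \circ \psi$. Then $g = h \circ \tau$ by \eqref{ray}. Equation \eqref{sys} gives $\dot g = \dot h \circ \tau$, while the chain rule gives $\dot g = \dot\tau \cdot (\dot h \circ \tau)$. Hence $\dot\tau \equiv 1$, that is,
\begin{equation}\label{shift}
g(t) = h\bigl(t + \tau(0)\bigr), \qquad t \in \R.
\end{equation}
Since $g(0) = h(0)$, we may choose $\psi(0) = \theta(0)$. Then $\tau(0) = 0$, and \eqref{shift} is uniqueness. Choose instead $g = h$ and $\psi = \theta + 2\pi$. Then $T = \tau(0) > 0$, and \eqref{shift} is periodicity.

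Finally, if $H \in C^m$ and $h \in C^j$ with $j < m$, then $\dot h = -M\nabla H(h) \in C^j$. By induction, $h \in C^m$.
\end{proof}

\begin{corollary}\label{cor:controls}
Let $G$ be a step $2$ Carnot group with $3$ generators, and let $U$ be as in Th.~\ref{th:main}. Then every normal extremal control of problem \eqref{p1}, \eqref{p2} is continuous, and is either constant or periodic.
\end{corollary}
\begin{proof}
The control equals $\nabla H(h(t))$. If $M = 0$, then $h$ is constant, and otherwise Th.~\ref{th:main} applies.
\end{proof}

Lemma~\ref{lem:inv} and item 1 follow the reasoning of \cite[proof of Th.~4]{S2}, which also relies on the $C^1$-smoothness of $H$ and on existence of solutions for a continuous field. The simplification is in item 2, the substantial case. There the proofs in \cite{S1, S2} take five steps:
\begin{itemize}
\item $\Gamma$ is a $C^1$ submanifold, which rests on the implicit function theorem;
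\item this submanifold is diffeomorphic to $S^1$, which needs connectedness and the classification of compact curves, or a global parametrization;
\item the equation is transferred to $S^1$;
\item the resulting equation is solved by separation of variables;
\item the solution returns to its initial point, and so is periodic by uniqueness.
\end{itemize}
These are replaced by two consequences of convexity, \eqref{ray} and \eqref{angle}, and one use of the chain rule. The last device is classical: it is what makes solutions of a scalar autonomous equation unique away from equilibria.

Formula \eqref{angle} is the law of areas known for $k = 2$, with the pole moved from the origin to a point $c \in \Pi$. The areal velocity need no longer be constant, but it stays positive, and the proof uses nothing more. The same formula estimates the period.

\begin{corollary}\label{cor:period}
In item $2$ of Th.~\ref{th:main}, the solution runs over the whole of $\Gamma$. Let $\pm i\mu$, $\mu > 0$, be the nonzero eigenvalues of $M$, and let $S$ be the area of the convex set $\Pi \cap \{H \le 1\}$. For any $c \in \Pi$ with $H(c) < 1$, the least period $T$ satisfies
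$$
\frac{2S}{\mu\,(1 + H(-c))} \le T \le \frac{2S}{\mu\,(1 - H(c))}.
$$
In particular, $T = 2S/\mu$ if $0 \in \Pi$.
\end{corollary}
\begin{proof}
For the period $T$ found above, $\theta(T) = \theta(0) + 2\pi$. So on $[0, T)$ the solution meets each ray from $c$ in $\Pi$ exactly once. Hence $T$ is the least period, and by \eqref{ray} the solution covers $\Gamma$. The set $\Pi \cap \{H \le 1\}$ is the union of the segments $[c, h(t)]$. With $u = \nabla H(h)$ we have $\langle u, h \rangle = 1$, so \eqref{angle} gives
$$
2S = \int_0^T |z|^2 \dot\theta \, dt = \mu \int_0^T \bigl(1 - \langle u(t), c \rangle\bigr) \, dt.
$$
It remains to note that $-H(-c) \le \langle u, c \rangle \le H(c)$ for $u \in U$.
\end{proof}

\section{Smoothness and shape of solutions}\label{sec:examples}

Two natural strengthenings of Th.~\ref{th:main} are false. In both examples below, $L$ is the free step 2 algebra with 3 generators, and
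$$
h_{12} = 1, \qquad h_{13} = h_{23} = 0, \qquad \ker M = \R\,(0,0,1).
$$
The first example satisfies all the hypotheses of \cite[Th.~2]{S1}, but its solution is not $C^2$.

\begin{example}\label{ex:C2}
Let $U = \{ |u_1|^p + |u_2|^p + |u_3|^p \le 1 \}$, $2 < p < \infty$, and put $\gamma = 1/(p-1) \in (0,1)$. Then $H$ is the $\ell^{1+\gamma}$ norm, and on $H^{-1}(1)$ system \eqref{sys} becomes
$$
\dot h_1 = -\sgn(h_2)\,|h_2|^{\gamma}, \qquad \dot h_2 = \sgn(h_1)\,|h_1|^{\gamma}, \qquad \dot h_3 = 0.
$$
For $h^0 = (1,0,0)$ we get $h_2(t) = t + o(t)$. Therefore
$$
\dot h_1(t) - \dot h_1(0) = -t^{\gamma}\,(1 + o(1)), \qquad t \to +0,
$$
and $\ddot h_1(0)$ does not exist. Since $\gamma$ can be arbitrarily small, $C^1$ in Th.~\ref{th:main} cannot be replaced by $C^{1,\alpha}$ for any fixed $\alpha > 0$.
\end{example}

In \cite{S1} the $C^2$ clause comes from taking the equation on $S^1$ to have a $C^1$ right-hand side. In general that right-hand side is only continuous, which is enough for the other conclusions of that paper.

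The orbit $\Gamma$ bounds a convex set. In the arXiv text of \cite[Th.~4]{S2} it is also called strictly convex. This is not part of \cite[Th.~2]{S1}, and it can fail when $U$ has corners.

\begin{example}\label{ex:segment}
Let $U = \{ u \in \R^3 : |u|^2 + 2|u_1| \le 1 \}$. This set is compact and strictly convex, and $0 \in \interior U$. For $u \in U$ and $|s| \le 1$,
$$
s u_1 + u_2 \le |u_1| + u_2 \le \frac{1 - u_2^2}{2} + u_2 \le 1,
$$
with equality throughout at $u = (0,1,0)$. So $H(s,1,0) = 1$ for $|s| \le 1$. For $h^0 = (0,1,0)$ we have $\nabla H(h^0) = (0,1,0) \notin \ker M$. By Cor.~\ref{cor:period}, the periodic orbit through $h^0$ contains the segment $\{(s,1,0) : |s| \le 1\}$.
\end{example}

The assumption on the rank of $M$ cannot be dropped either: for $k = 4$ and the Euclidean ball $U$, a matrix $M$ with two incommensurable frequencies has nonperiodic solutions \cite[Example~1]{S1}.

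\end{document}
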